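# Dimension-Free Causal Effect Estimation under Partial-Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can often be identified by combining studies that measure different sets of variables. Identification treats each available distribution as known for every value of the intervened variables. We ask how many study units are needed when variables take up to $d$ values and interventions may be chosen adaptively. We prove a dichotomy that holds for every causal graph and every collection of studies. If the studies form a *relay*, in which values recorded in one study are imposed as interventions in later ones, the number of units is independent of $d$. Otherwise, every estimator needs $\Omega(d^{1/3})$ units. The exponent $1/3$ is optimal. It is attained with the help of two studies that identify no factor of the effect, and without them $\Omega(\sqrt d)$ units are needed. Finally, deciding whether a relay exists is NP-complete, even for identifiable effects in graphs without unobserved confounders.

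## 1. Introduction

Answering a causal question often requires evidence from several studies (Pearl, 2000; Bareinboim & Pearl, 2016), and these rarely record the same variables. Lee & Bareinboim (2020) formalized this problem as identifiability under partial-observability. Their algorithm, GID-PO, extracts factors of the effect from each study and combines them by solving an exact cover problem. Related methods are due to Lee & Shpitser (2020) and Tikka et al. (2021). More recently, Kivva et al. (2026) showed that some effects identifiable in this setting have no do-calculus formula at all.

These results concern exact distributions. With finite data, the number $d$ of values per variable matters. Covariate adjustment suffers from the curse of dimensionality (Robins & Ritov, 1997) and needs on the order of $d/\log d$ observations or more (Zeng et al., 2024). General learning guarantees also grow with $d$ (Acharya et al., 2018; Bhattacharyya et al., 2021). Closest in spirit to our question, Rahman et al. (2024) sample effects identifiable from one observational distribution by connecting trained conditional generators. Raghavan & Bareinboim (2025) characterize the counterfactuals that can be sampled by acting on a single unit. To our knowledge, it has not been asked which collections of studies allow estimation at a cost independent of $d$.

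As an example, let diet $X$ affect the gut microbiome $A$, which affects a binary outcome $Y$. The experiments $P_X(A)$ and $P_A(Y)$ give

$$P_x(y)=\sum_a P_x(a)P_a(y).$$

The second experiment has an enormous number of arms, but few are needed. We can take the microbiome of a unit from the first experiment and transplant it into a unit of the second. Two units yield an exact draw from $P_x(Y)$.

Now insert the metabolites $B$, so that $X\to A\to B\to Y$, and let the host's genotype confound $A$ and $Y$. The experiments $P_{X,B}(A,Y)$ and $P_A(B)$ give

$$P_x(y)=\sum_{a,b}P_{x,b}(a,y)\,P_a(b).\tag{1}$$

This formula looks equally harmless, yet each experiment needs an input that the other one produces. Our results imply that no estimator, whether or not it uses Eq. (1), can work with a number of units independent of $d$.

We make three contributions.

1. We give a sound and complete graphical criterion for dimension-free estimation. It also determines the number of rounds of adaptivity required.
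2. We show that the cost jumps from $O(1)$ to $\Omega(d^{1/3})$ whenever the criterion fails, and that this exponent cannot be improved.
3. We prove that deciding the criterion is NP-complete.

Lee & Bareinboim liken identification to a jigsaw puzzle in which each study supplies some chunks. In those terms, we ask whether the chunks can be laid down one after another, each resting only on earlier ones. Sec. 3 treats the puzzles that can be assembled this way and Sec. 4 treats the rest.

## 2. Preliminaries

We work with structural causal models (Pearl, 2000) whose exogenous variables are mutually independent. The acyclic causal graph $\mathcal G$ has vertex set $\mathbf V$, with $n=|\mathbf V|$. A model is *compatible* with $\mathcal G$ if each variable is a function of its parents and of exogenous variables, and two variables share an exogenous variable only if a bidirected edge joins them. We write $pa(\mathbf S)$ for the set of parents of members of $\mathbf S$, and $[q]=\{1,\dots,q\}$.

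The query is $\theta=P_{\mathbf x}(Y=1)$ for a binary outcome $Y\notin\mathbf X$. Sets of outcomes are treated in Sec. 5. Let $\mathbf Y^+$ consist of $Y$ and all variables with a directed path to $Y$ that contains no member of $\mathbf X$. Every parent of a member of $\mathbf Y^+$ lies in $\mathbf Y^+\cup\mathbf X$.

The available studies are $\mathbb P=\{P_{\mathbf Z_i}(\mathbf V_i)\}_{i=1}^m$, with $\mathbf Z_i\cap\mathbf V_i=\emptyset$. Study $i$ *sets* $\mathbf Z_i$ and *records* $\mathbf V_i$. A variable that is not set is *free*.

**Access to the Studies** To request a *unit* of study $i$, the analyst chooses a value $\mathbf z$ of $\mathbf Z_i$ and receives a fresh draw from $P_{\mathbf z}(\mathbf V_i)$. An *$r$-round estimator* requests units in at most $r$ batches. Each batch may depend on the earlier batches and on private randomness. The estimator knows $\mathcal G$ and the state spaces, and its computation is unrestricted.

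Let $\mathbb M_d$ be the class of compatible models in which $Y$ is binary, every other variable in $\mathbf V$ has at most $d$ values, and all distributions $P_{\mathbf z}(\mathbf V\setminus\mathbf Z)$ are positive.

**Definition 1** (Unit Complexity). For $r\in\{1,2,\dots,\infty\}$, let $N_r(d,\varepsilon)$ be the least $N$ such that some $r$-round estimator using at most $N$ units satisfies $\Pr(|\hat\theta-\theta|\le\varepsilon)\ge 2/3$ in every model of $\mathbb M_d$. If there is no such $N$, it is $\infty$.

Proofs not given in the text are in the Appendix.

## 3. Estimation with a Relay

We first describe the part of the target experiment that one unit can carry out. The *exits* of a set $\mathbf S\subseteq\mathbf Y^+$ are its members that equal $Y$ or have a child in $\mathbf Y^+\setminus\mathbf S$.

**Definition 2** (Block). A nonempty set $\mathbf S\subseteq \mathbf Y^+$ is a *block* of a study if

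1. the study leaves $\mathbf S$ free and sets $pa(\mathbf S)\setminus\mathbf S$;
2. the study records every exit of $\mathbf S$; and
3. no bidirected edge joins $\mathbf S$ to $\mathbf Y^+\setminus\mathbf S$.

In puzzle terms, a block is a chunk, or a product of chunks, that a study supplies without conditioning on any observed value.

**Definition 3** (Relay). Consider a partition of $\mathbf Y^+$ into blocks of studies in $\mathbb P$. For distinct blocks, draw an arc $\mathbf S\to\mathbf S'$ if a member of $\mathbf S$ has a child in $\mathbf S'$. The partition is a *relay* if these arcs form no directed cycle. Its *depth* is the largest number of blocks on a directed path.

In the first example of Sec. 1, the blocks $\{A\}$ and $\{Y\}$ form a relay of depth two. In the second, the only partition into blocks is $\{A,Y\},\{B\}$, and it has a cycle.

**Algorithm 1** RELAY

1. **Input:** a relay of depth $r$ and a treatment value $\mathbf x$.
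2. In each of $r$ rounds, take every unprocessed block $\mathbf S$ whose predecessors were all processed in earlier rounds, and request one unit of its study as follows.
   - Set the parents of $\mathbf S$ in $\mathbf X$ according to $\mathbf x$.
   - Set the parents of $\mathbf S$ in other blocks to the values recorded for those blocks.
   - Give arbitrary values to the other variables that the study sets.
3. **Return** the value of $Y$ recorded for the block containing $Y$.

**Theorem 1** (Soundness). *Given a relay with $k$ blocks and depth $r$, Alg. 1 returns an exact draw from $P_{\mathbf x}(Y)$. Hence $N_r(d,\varepsilon)\le k\lceil\varepsilon^{-2}\rceil$ for all $d$.*

## 4. Estimation without a Relay

An estimator has many options besides relaying values. It can match records across studies, repeat an intervention, combine several units, or solve linear equations as in Kivva et al. (2026). We show that no such strategy is dimension-free, and then find the smallest growth exponent that can occur.

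### 4.1. A Cube-Root Lower Bound

**Theorem 2** (Cube-Root Gap). *If there is no relay of depth at most $r$, then for all $d\ge 8$,*

$$N_r(d,1/5)>\frac{d^{1/3}}{8\sqrt n}.$$

**Corollary 1** (Soundness and Completeness). *For any graph, any studies, and any $0<\varepsilon\le1/5$, the following are equivalent:*

- *$N_r(d,\varepsilon)$ is bounded in $d$;*
- *$N_r(d,\varepsilon)=o(d^{1/3})$;*
- *there is a relay of depth at most $r$.*

We describe the hard models here. They combine the cancellation used for hedges (Shpitser & Pearl, 2006) with random encodings in the style of generic-group lower bounds (Shoup, 1997).

Choose a prime $p$ with $d^{1/3}/2<p\le d^{1/3}$, which exists by Bertrand's postulate. Let $q=\lfloor d^{2/3}\rfloor$ and $\eta=1/(10n)$. Variables outside $\mathbf Y^+$ are independent and uniform on $[d]$. Each $W\in\mathbf Y^+\setminus\{Y\}$ is a pair $(L_W,T_W)\in[q]\times\mathbb F_p$, consisting of a *label* and a *tag*. For each such $W$, fix one child $\tau(W)\in\mathbf Y^+$.

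A model is specified by a sign $s=\pm1$ and by a *key* $\kappa_{WC}:[q]\to\mathbb F_p$ for each edge $W\to C$ inside $\mathbf Y^+$. It uses the following independent exogenous variables:

- a uniform label $L_W$ for each $W\in\mathbf Y^+\setminus\{Y\}$;
- a uniform $U_e\in\mathbb F_p$ for each bidirected edge $e$ inside $\mathbf Y^+$;
- a uniform $R_W\in\mathbb F_p$ for each $W\in\mathbf Y^+$;
- a noise $\xi_W\in\mathbb F_p$ for each $W\in\mathbf Y^+$, drawn uniformly with probability $\eta$ and otherwise zero.

Give the two endpoints of each $e$ opposite signs $\sigma_{eW}=\pm1$. Let $I_W=1$ if some parent of $W$ in $\mathbf X$ differs from its value in $\mathbf x$, and $I_W=0$ otherwise. With sums ranging over edges inside $\mathbf Y^+$, define for every $W\in\mathbf Y^+$

$$\Lambda_W=\sum_{W\to C}\kappa_{WC}(L_W)-\sum_{A\to W}\kappa_{AW}(L_A)+\sum_{e\ni W}\sigma_{eW}U_e+I_WR_W+\xi_W,\tag{2}$$

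$$T_W=\Lambda_W+\sum_{A:\,\tau(A)=W}T_A.\tag{3}$$

The tag $T_Y$ is internal to the mechanism of $Y$, which outputs $1$ with probability $\frac12+\frac s4\mathbf 1[T_Y=0]$.

These models belong to $\mathbb M_d$, since $pq\le d$ and the noise makes every value possible given any parents and confounders. Under $do(\mathbf x)$ the keys and confounders cancel, leaving $T_Y=\sum_W\xi_W$. This is zero with probability at least $0.9$, so

$$\theta\ge0.725\ \text{ if } s=+1,\qquad \theta\le0.275\ \text{ if } s=-1.\tag{4}$$

To learn $s$, an estimator must produce a unit with $T_Y=0$. Appendix B shows that, for random keys, any systematic cancellation exhibits a relay. Otherwise the estimator must guess a tag, which takes about $p$ units, or wait for two labels to coincide, which takes about $\sqrt q$ units. The constraint $pq\le d$ gives the cube root.

### 4.2. Attaining the Cube Root

Matching records on a $d$-valued variable can take $\sqrt d$ units, so one might expect the true exponent in Theorem 2 to be $1/2$. The following instance shows otherwise.

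For $h=1,2$, take variables $M_h,W_h,B_h,C_h$ with edges

$$M_h\to W_h,\qquad W_h\to B_h,\qquad W_h\to C_h.$$

Let $\mathbf A_h=(M_h,B_h,C_h)$. The parents of $Y$ are $X$, $\mathbf A_1$ and $\mathbf A_2$, and there are no bidirected edges. Every study sets $X$, which we suppress in the notation. The studies are

$$P(M_h),\quad P_{M_h}(W_h,B_h),\quad P_{M_h}(W_h,C_h),\quad P(B_h,C_h)\qquad(h=1,2),$$

$$P_{\mathbf A_1}(Y),\quad P_{\mathbf A_2}(Y),\quad P_{\mathbf A_1,\mathbf A_2}(Y).$$

Let $\mu_h$ be the law of $\mathbf A_h$. Let $F(a_1,a_2)=P_{x,a_1,a_2}(Y=1)$, extended bilinearly to signed measures. Then $\theta=F(\mu_1,\mu_2)$, and the effect is identifiable because

$$\mu_h(m,b,c)=P(m)\sum_wP_m(w,b)\,P_m(c\mid w).$$

However, there is no partition into blocks. The block of $Y$ would avoid some $\mathbf A_h$, making $M_h$, $B_h$ and $C_h$ exits of their blocks. No study sets $W_h$, so $B_h$ and $C_h$ would both lie in the block of $W_h$. Only $P(B_h,C_h)$ records both. It leaves $M_h$ free, so $M_h$ would be an unrecorded exit of that block.

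**Theorem 3** (Tightness). *For this instance and every $0<\varepsilon\le 1/5$, there is a constant $C_\varepsilon$ such that for all $d\ge8$,*

$$d^{1/3}/26<N_\infty(d,\varepsilon)\le C_\varepsilon\, d^{1/3}\log^2 d .$$

The estimator first builds a short list that contains a draw from $\mu_h$, without knowing which entry it is.

**Lemma 1** (Short Lists). *For $0<\delta\le1/2$, an expected $O(\delta^{-1}\log(2/\delta)\,d^{1/3})$ units suffice to produce a list of values of $\mathbf A_h$ with the following properties. Its length is at most the number of units used. It can be coupled with a draw from $\mu_h$ that lies in the list with probability at least $1-\delta$.*

There are two cases. If $P(w\mid m)>d^{-2/3}$, matching the two experiments on $W_h$ is cheap. If $P(w\mid m)\le d^{-2/3}$, then $P(w\mid m)/P(w)$ is typically $O(d^{1/3})$, and the study $P(B_h,C_h)$ supplies enough candidates.

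The estimator then finds a distribution $\nu$ on the first list such that $F(\nu,\cdot)\approx F(\mu_1,\cdot)$ on the second list, and it measures $F(\nu,\mu_2)$. This is an approximate version of the linear-system argument of Kivva et al. (2026). We find $\nu$ with the randomized game solver of Grigoriadis & Khachiyan (1995), which avoids examining all pairs of entries.

The study $P(B_h,C_h)$ supplies no chunk of the puzzle. In every latent projection that retains $X$ and $Y$, a factor containing $B_h$ or $C_h$ also involves $W_h$, $M_h$ or $Y$. GID-PO therefore makes no use of these two studies. They nonetheless change the exponent.

**Proposition 1** (Value of Unused Studies). *If $P(B_1,C_1)$ and $P(B_2,C_2)$ are removed from the instance, then $N_\infty(d,1/5)>\sqrt d/3$.*

## 5. Discussions: Complexity, Positivity, Sequential Experiments, and Multiple Outcomes

**On NP-Completeness** A relay can be checked in polynomial time, but finding one is hard.

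**Theorem 4.** *Deciding whether $N_\infty(d,1/5)$ is bounded in $d$ is NP-complete. Hardness holds even when the graph has no bidirected edges and the effect is identifiable.*

*Proof.* Membership in NP follows from Cor. 1. For hardness we reduce from 3-SAT (Karp, 1972), assuming that no clause repeats a variable.

Create a root $R_v$ for each variable $v$ of the formula, a node $K_c$ for each clause $c$, and a node $O_{vc}$ for each occurrence of $v$ in $c$. Add the edges $R_v\to O_{vc}\to K_c\to Y$ and $X\to Y$. Every study sets $X$, and there are three kinds:

- For each $v$ and each sign, a study sets nothing else and records $R_v$ together with the occurrences of $v$ that have that sign.
- For each occurrence $(v,c)$, a study sets $O_{vc}$ and all roots, and records $K_c$.
- One study sets all the $K_c$ and records $Y$.

The effect is always identifiable. The first kind of study gives the mechanisms of all $R_v$ and $O_{vc}$. Combined with one study of the second kind per clause, these give the joint law of the $K_c$. The last study then gives $\theta$.

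Suppose the formula is satisfiable. In each clause $c$, choose a variable $v(c)$ whose literal is true. The sets

$$\{R_v\}\cup\{O_{vc}:v(c)=v\},\qquad \{K_c\}\cup\{O_{uc}:u\ne v(c)\},\qquad \{Y\}$$

form a relay of depth three.

Conversely, take any partition into blocks. The block of $Y$ avoids every $K_c$, so $K_c$ is an exit. Its study must record it, and therefore sets some $O_{v(c)c}$. That occurrence is then an exit of another block, whose study must be of the first kind. This study leaves $R_{v(c)}$ free, so the root lies in the same block. All chosen occurrences of a variable are thus exits of one block and have the same sign. Making the chosen literals true satisfies the formula. ∎

**On Positivity** Theorem 2 does not rely on nearly impossible values. In the hard models, every mechanism gives every value at least $1/(10n)$ times its uniform probability.

The treatments in those models have $d$ values. This is used only to make a free treatment unlikely to take its target value. If every study sets $\mathbf X$, as in Theorems 3 and 4, the treatments may be binary. We do not characterize the case in which a binary treatment is merely observed and has probabilities bounded away from zero and one. Conditioning on such a treatment is cheap, so the criterion must change.

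**Generalization to Sequential Experiments** Suppose the analyst may keep several units open at once. Each unit advances through a fixed topological order of $\mathcal G$. Recorded values are revealed as they occur, and an intervention value is chosen only when its variable is reached. With this stronger access, the criterion becomes a plain exact cover.

**Proposition 2.** *With sequential access, a partition of $\mathbf Y^+$ into $k$ blocks yields an exact draw from $P_{\mathbf x}(Y)$ using $k$ units. If no partition into blocks exists, the lower bound of Theorem 2 holds.*

Thus Eq. (1) becomes dimension-free when the first experiment can be paused after $A$ is measured. Theorems 3 and 4 remain true under sequential access, since their proofs treat all partitions into blocks.

**Generalization to Multiple Outcomes** For a set $\mathbf Y$ of outcomes with at most $d$ values each, define $\mathbf Y^+$ using paths to $\mathbf Y$, and count every member of $\mathbf Y$ as an exit.

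**Proposition 3.** *A relay yields exact draws from $P_{\mathbf x}(\mathbf Y)$. Without a relay, producing even one draw within total variation distance $1/10$ of $P_{\mathbf x}(\mathbf Y)$ requires $\Omega(d^{1/3})$ units in the worst case.*

## 6. Conclusions

We characterized when partially-observed studies can be combined with a number of units that does not depend on the state spaces. This happens exactly when they form a relay. In all other cases the cost grows at least as the cube root of the number of values, and that exponent is attained. Studies that identify no factor of the effect can still reduce the cost polynomially. Determining the exact exponent of each instance without a relay remains open.

## Appendix A. Proof of Theorem 1

Let $\mathbf U_{\mathbf S}$ be the exogenous variables feeding block $\mathbf S$. By condition 3 of Def. 2, these sets are disjoint across blocks, and hence independent. Take the value of each $\mathbf U_{\mathbf S}$ from the unit requested for $\mathbf S$. The combined values have the same law as in a single unit.

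Give each $W\in\mathbf Y^+$ the value it takes in the unit of its own block. Conditions 1 and 2 allow Alg. 1 to set every outside parent of a block to this value, or to its value in $\mathbf x$. The resulting values satisfy the structural equations on $\mathbf Y^+$ under $do(\mathbf x)$. The output therefore has law $P_{\mathbf x}(Y)$.

Run $\lceil\varepsilon^{-2}\rceil$ copies in parallel and average the outputs. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$. ∎

## Appendix B. Proof of Theorem 2

Take an $r$-round estimator using at most $N\le d^{1/3}/(8\sqrt n)$ units, and fix its random seed. Draw all key entries independently and uniformly. A superscript $j$ refers to unit $j$. In particular, $L_W^j$ is the label of $W$ in that unit, whether $W$ is free or set.

The *transcript* lists all requests and all recorded values. It also lists the labels of all free variables in $\mathbf Y^+\setminus\{Y\}$ and the values of all free variables outside $\mathbf Y^+$. The estimator sees these additional entries only if they are recorded.

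Let $\Pi_s$ be the law of the transcript for sign $s$. Let $\Pi_0$ be its law when every entry not chosen by the estimator is instead independent and uniform. We compare these laws by the technique of Patarin (2008).

Call a transcript *good* if both of the following hold.

- **(G1)** No free member of $\mathbf X$ takes its value in $\mathbf x$.
- **(G2)** If $W$ is free in unit $j$ and $L_W^{j'}=L_W^j$ for some $j'\ne j$, then unit $j$ records $W$ and unit $j'$ belongs to a later round.

Under $\Pi_0$, a free label is uniform and independent of the labels of other units in the same or earlier rounds. If it is unrecorded, it is independent of the labels of all other units. A union bound gives

$$\Pi_0(\text{not good})\le \frac{nN}{d}+\frac{nN^2}{q}\le\frac{2nN^2}{q}.\tag{5}$$

By (G2), two units in which $W$ is free have different labels for $W$. Otherwise each would be later than the other.

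Now fix the requests, labels and outside values of a good transcript, and fix all noises $\xi_W^j$. By Eqs. (2) and (3), the tag of each free variable is an affine function of the independent uniform elements $\kappa_{WC}(\ell)$, $U_e^j$ and $R_W^j$ of $\mathbb F_p$. The tags of set variables are constants.

**Lemma 2** (Independence of Tags). *Suppose there is no relay of depth at most $r$. Then the recorded tags are jointly uniform. They remain jointly uniform when $T_Y^{j_0}$ is added, for any one unit $j_0$ that records $Y$.*

*Proof.* Affine functions of a uniform vector over $\mathbb F_p$ are jointly uniform if no nontrivial linear combination of them is constant. Suppose that

$$\sum_{W,j}\beta(W,j)\,T_W^j$$

is constant, where $\beta$ is supported on the recorded tags and possibly on $(Y,j_0)$.

By Eq. (3), this sum equals $\sum_{W,j}\alpha(W,j)\Lambda_W^j$ plus a constant. Here $\alpha(W,j)=0$ if $W$ is set in unit $j$, $\alpha(Y,j)=\beta(Y,j)$, and

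$$\alpha(W,j)=\beta(W,j)+\alpha(\tau(W),j)\qquad\text{for free }W\neq Y.\tag{6}$$

The coefficient of each key entry must vanish. So for every edge $W\to C$ inside $\mathbf Y^+$ and every $\ell\in[q]$,

$$\sum_{j:\,L_W^j=\ell}\alpha(W,j)=\sum_{j:\,L_W^j=\ell}\alpha(C,j).\tag{7}$$

The left side has at most one nonzero term, because the free labels of $W$ are distinct.

First suppose $\beta(Y,\cdot)=0$. Applying Eq. (7) in reverse topological order gives $\alpha=0$. Eq. (6) then gives $\beta=0$.

Otherwise, scale so that $\beta(Y,j_0)=1$. We claim that each $\alpha(W,\cdot)$ is the indicator of a single unit $j(W)$ in which $W$ is free, and that

$$L_W^{j(C)}=L_W^{j(W)}\qquad\text{for every edge }W\to C\text{ inside }\mathbf Y^+.\tag{8}$$

The claim holds for $Y$, with $j(Y)=j_0$. Suppose it holds for all children of $W$ in $\mathbf Y^+$. For each such child $C$, the right side of Eq. (7) is $1$ at $\ell=L_W^{j(C)}$ and $0$ elsewhere. Hence $\alpha(W,\cdot)$ is the indicator of a unit in which $W$ is free and has that label. This proves the claim.

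Partition $\mathbf Y^+$ according to $j(W)$. We check that each part is a block of the study used in its unit. Its members are free, and $Y$ is recorded in unit $j_0$. Three kinds of edges remain.

- *Bidirected edges.* If $e$ joins $W$ and $W'$ in $\mathbf Y^+$, the coefficient of $U_e^{j(W)}$ is $\pm(1-\alpha(W',j(W)))$. It must vanish, so $j(W')=j(W)$.
- *Edges from treatments.* The coefficient of $R_W^{j(W)}$ is $I_W^{j(W)}$, which must vanish. The treatment parents of $W$ therefore agree with $\mathbf x$ in that unit. By (G1), they are set.
- *Edges between parts.* Let $W\to C$ with $j(W)\ne j(C)$. By Eq. (8) and (G2), unit $j(W)$ records $W$ and unit $j(C)$ belongs to a later round. Since free labels are distinct, $W$ is set in unit $j(C)$.

The parts are thus blocks, and every arc between them leads to a strictly later round. They form a relay of depth at most $r$, a contradiction. ∎

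Let $\omega$ be a good transcript with $\Pi_0(\omega)>0$. Since the seed is fixed, $\Pi_s(\omega)$ is the probability that the fixed requests in $\omega$ produce its remaining entries.

The labels and outside values have the same probability as under $\Pi_0$. By Lemma 2, so do the recorded tags. Given all of these, $T_Y^j$ is uniform for each unit $j$ that records $Y$. With probability at least $1-N/p$ none of these tags is zero, and then the recorded outcomes are independent fair coins. Hence

$$\Pi_s(\omega)\ge(1-N/p)\,\Pi_0(\omega)\qquad\text{for } s=\pm1.$$

Sum over good $\omega$ and use Eq. (5). Since $p>d^{1/3}/2$ and $q\ge d^{2/3}/2$,

$$\mathrm{TV}(\Pi_{+1},\Pi_{-1})\le\frac Np+\frac{2nN^2}{q}\le\frac14+\frac1{16}<\frac13 .$$

This holds for every seed. By Eq. (4), a successful estimator would make the probability of $\hat\theta>1/2$ at least $2/3$ for $s=+1$ and at most $1/3$ for $s=-1$. This is a contradiction. ∎

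## Appendix C. Proofs for Section 4.2

**Proof of Lemma 1.** Drop the index $h$. Let $K=\log(2/\delta)>1$ and $\lambda=2Kd^{1/3}/\delta$.

Draw $m$ from $P(M)$. Request independent Poisson($\lambda$) numbers of units from each of $P_m(W,B)$, $P_m(W,C)$ and $P(B,C)$. For each $w$ appearing in both of the first two samples, list $(m,b,c)$, taking $b$ and $c$ from the first unit with $W=w$ in the respective samples. Also list $(m,b,c)$ for every unit $(b,c)$ of the third sample.

Write $\pi(w)=P(w\mid m)$ and $\rho(w)=P(w)$. Call $w$ *hit* if it appears in both of the first two samples, or if it is the unrecorded value of $W$ in some unit of the third. Given $m$, distinct values are hit independently. The value $w$ is missed with probability $e^{-H(w)}$, where

$$H(w)=\lambda\rho(w)+g(\lambda\pi(w)),$$

$$g(t)=t-\log(2-e^{-t})\ \ge\ t-1+e^{-t}\ \ge\ \tfrac13\min(t,t^2).$$

We claim that $H(w)\ge K\pi(w)$ whenever $\rho(w)\ge\delta/(2d)$.

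- If $\pi(w)\le d^{-2/3}$, then $\lambda\rho(w)\ge Kd^{-2/3}\ge K\pi(w)$.
- If $\pi(w)>d^{-2/3}$, then $\lambda\ge4Kd^{1/3}$ shows that $\lambda\pi(w)/3$ and $\lambda^2\pi(w)^2/3$ are both at least $K\pi(w)$.

We construct the coupling by an exponential race, as in Li & El Gamal (2018). Given $m$, use the pattern of hits and extra randomness to obtain independent standard exponentials $E_w$ such that $w$ is hit exactly when $E_w\le H(w)$. Let $w^*$ minimize $E_w/\pi(w)$.

Given $m$, the value $w^*$ has law $\pi$ and the minimum is standard exponential. The minimum therefore exceeds $K$ with probability $\delta/2$. Marginally $w^*$ has law $\rho$, so $\rho(w^*)<\delta/(2d)$ with probability at most $\delta/2$. Outside these two events, $E_{w^*}\le K\pi(w^*)\le H(w^*)$, and $w^*$ is hit.

If $w^*$ was matched, let $(b,c)$ be its matched pair. If it was hit only through the third sample, use the first unit there with $W=w^*$. If it was missed, draw $(b,c)$ afresh from $P(b\mid w^*)P(c\mid w^*)$.

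The selection depends only on $m$, the values of $W$, and the extra randomness. In every case, $(b,c)$ therefore has conditional law $P(b\mid w^*)P(c\mid w^*)$. Thus $(m,b,c)$ has law $\mu$, and it is in the list whenever $w^*$ is hit. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2 with $n=10$. For the upper bound, let $\delta=\varepsilon/78$ and $J=\lceil\delta^{-2}\log(2d^3)\rceil$.

We use two standard facts (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2 and App. A). Both have the bound $\sqrt{2J\log(2d^3)}\le2\delta J$.

- **(a)** Over $J$ steps, with at most $2d^3$ actions and any sequence of payoffs in $[-1,1]$, suitably tuned exponential weights has regret at most this bound.
- **(b)** Take at most $2d^3$ martingales that start at zero and have $J$ increments, each lying in an interval of length $2$ given the past. The expected maximum of their final values is at most this bound. For intervals of length $1$, the bound is halved.

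*Lists.* For each $h$, run Lemma 1 independently $J$ times. Let $\mathcal L_h$ be the union of the lists together with one arbitrary triple, so that $1\le|\mathcal L_h|\le d^3$. Take the $J$ coupled draws from $\mu_h$, and replace any that are missing from $\mathcal L_h$ by the arbitrary triple. Let $\nu_h$ be their empirical distribution, which is used only in the analysis. Define

$$e_1=\max_{a_2}|F(\nu_1-\mu_1,a_2)|,\qquad e_2=\max_{a_1}|F(a_1,\nu_2-\mu_2)|.$$

Before replacement, each maximum has expectation at most $\delta$ by (b). This is the sampling argument of Althöfer (1994). Replacement changes an expected fraction at most $\delta$ of the draws. Hence $\mathbb E\,e_h\le2\delta$.

*Game.* Consider the game with rows $a\in\mathcal L_1$, columns $c=(a_2,\sigma)\in\mathcal L_2\times\{\pm1\}$, and payoff

$$G(a,c)=\sigma\,\big(F(a,a_2)-F(\mu_1,a_2)\big).$$

One unit of $P_{\mathbf A_1,\mathbf A_2}(Y)$ and one of $P_{\mathbf A_2}(Y)$ give an unbiased estimate of any entry, with value in $[-1,1]$.

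The row player minimizes and the column player maximizes. They hold exponential weights $u_t$ and $v_t$, respectively. At each step $t=1,\dots,J$:

1. Draw $a_t\sim u_t$ and $c_t\sim v_t$.
2. Obtain a fresh estimate $\hat g_t$ of the column $G(\cdot,c_t)$ and use it to update $u_t$.
3. Obtain a fresh estimate $\hat f_t$ of the row $G(a_t,\cdot)$ and use it to update $v_t$.

Let $\nu$ be the empirical distribution of $a_1,\dots,a_J$. Given the lists and the coupled draws,

$$\begin{aligned}
J\,\mathbb E\max_cG(\nu,c)
&\le \mathbb E\max_c\sum_t\hat f_t(c)+2\delta J &&\text{by (b)}\\
&\le \mathbb E\sum_t\langle v_t,\hat f_t\rangle+4\delta J &&\text{by (a)}\\
&= \mathbb E\sum_t\langle u_t,\hat g_t\rangle+4\delta J\\
&\le \mathbb E\sum_t\langle \nu_1,\hat g_t\rangle+6\delta J &&\text{by (a)}\\
&\le Je_1+6\delta J .
\end{aligned}$$

The equality holds because both summands have conditional mean $G(u_t,v_t)$. The last line uses $G(\nu_1,c)\le e_1$ for every $c$. Unconditionally, $\mathbb E\max_cG(\nu,c)\le8\delta$.

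*Output.* For each $t$, request one unit of $P_{\mathbf A_1}(Y)$ with $\mathbf A_1=a_t$. Let $\hat\theta$ be the mean outcome. Its conditional mean is $F(\nu,\mu_2)$, and its conditional standard deviation is at most $\delta$. Since $\nu_2$ is supported on $\mathcal L_2$,

$$|F(\nu,\mu_2)-\theta|\le|F(\nu-\mu_1,\nu_2)|+|F(\nu-\mu_1,\mu_2-\nu_2)|\le\max_cG(\nu,c)+2e_2 .$$

Thus $\mathbb E|\hat\theta-\theta|\le8\delta+4\delta+\delta=\varepsilon/6$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/6$.

With $\lambda$ as in the proof of Lemma 1, the lists have expected size $O(J\lambda)$. Each game step uses $O(|\mathcal L_1|+|\mathcal L_2|)$ units. The expected total is therefore $O(J^2\lambda)=O_\varepsilon(d^{1/3}\log^2d)$. Stopping at six times this bound adds at most $1/6$ to the failure probability. ∎

**Proof of Proposition 1.** Let $X$, $M_h$ and $W_h$ be independent and uniform on $[d]$. Choose uniformly random keys $\kappa_h:[d]\to\mathbb Z_d$ and offsets $\gamma_h\in\mathbb Z_d$. Put

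$$B_h=\kappa_h(W_h)+\xi_h,\qquad C_h=\kappa_h(W_h)+\gamma_h+\xi_h'.$$

Each of the four independent noises is drawn uniformly with probability $1/40$ and is otherwise zero. Let $Y=1$ with probability $\frac12+\frac s4$ if $C_h-B_h=\gamma_h$ for both $h$, and with probability $\frac12$ otherwise. Then Eq. (4) holds.

Take an estimator with at most $N$ units and fix its seed. Let the transcript consist of the requests and recorded values, and define $\Pi_s$ and $\Pi_0$ as in Appendix B. Call a transcript good if, for each $h$, the recorded values of $W_h$ are distinct. Then $\Pi_0(\text{not good})\le N^2/(2d)$.

In a good transcript, the recorded values of $B_h$ and $C_h$ use distinct key entries. They are therefore jointly uniform and independent of the offsets. Every request that records $Y$ sets some $\mathbf A_h$, and its fixed values satisfy $C_h-B_h=\gamma_h$ with probability $1/d$.

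Hence $\Pi_s(\omega)\ge(1-N/d)\,\Pi_0(\omega)$ for good $\omega$. For $N\le\sqrt d/3$,

$$\mathrm{TV}(\Pi_{+1},\Pi_{-1})\le \frac Nd+\frac{N^2}{2d}\le\frac16,$$

which rules out a successful estimator. ∎

## Appendix D. Proofs for Section 5

**Proof of Proposition 2.** Given a partition into blocks, open one unit per block and advance all units together through the topological order. At each $W\in\mathbf Y^+$, first advance the unit of the block containing $W$. Then pass its value to the other blocks of which it is a parent. Set treatment parents according to $\mathbf x$. The argument of Appendix A applies unchanged.

For the lower bound, we may assume that every opened unit is completed. In (G2), replace "unit $j'$ belongs to a later round" by "unit $j'$ reaches $W$ after unit $j$ does".

Under $\Pi_0$, a free label is independent of all labels fixed before it. An unrecorded label is independent of all other labels. So Eq. (5) still holds, and in a good transcript the free labels of each variable are still distinct. The proof of Lemma 2 now produces a partition into blocks.

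Finally, a recorded value depends only on interventions upstream of it. The probability of a transcript can therefore still be computed with its interventions held fixed. The rest of Appendix B is unchanged. ∎

**Proof of Proposition 3.** The first statement follows as in Appendix A. For the second, add a binary variable $Y_0$ with parents $\mathbf Y$, and add the study $P_{\mathbf Y}(Y_0)$.

Any block of the new study avoids $\mathbf Y$. A member other than $Y_0$ would have a directed path to $\mathbf Y$, which would leave the block through an unrecorded exit. So the only block of the new study is $\{Y_0\}$. No block of an old study contains $Y_0$, which would be an unrecorded exit. A relay for $Y_0$ would therefore restrict to a relay for $\mathbf Y$, and none exists.

Suppose $N$ units yield a draw within distance $1/10$ of $P_{\mathbf x}(\mathbf Y)$. Feed $100$ independent such draws to the new study and average the outcomes. The bias is at most $1/10$, and the sampling error exceeds $1/10$ with probability at most $1/4$. Theorem 2 now gives

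$$100(N+1)>\frac{d^{1/3}}{8\sqrt{n+1}}.\qquad ∎$$
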